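# A Second-Moment Proof of the Asymptotic Optimality of Batch-Processing Based Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *batch-processing based coded computing* (BPCC), heterogeneous workers return coded inner products in batches, and a task ends once $r$ of these products have arrived. Wang, Xie, Lu, Wan and Fu gave a load allocation for this scheme and showed that its expected completion time is asymptotically optimal. Their setting has $N$ workers, real-valued loads, $r=\Theta(N)$, and shifted exponential waiting times that are independent between workers and have parameters bounded away from zero and infinity. In this paper, we give a short, self-contained proof of their theorem in the same setting. After an elementary estimate for a single worker, the proof applies Chebyshev's inequality twice: to the rows that have arrived, and to the rows that are still missing. It also shows that the optimality gap is $\mathcal O(N^{-1/2})$, uniformly in the numbers of batches.

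## 1 Introduction

A computation that is divided among many machines can be held up by a few slow ones, known as stragglers. *Coded distributed computing* (CDC) addresses this by assigning redundant work, so that any sufficiently large set of results determines the answer [2]. When the machines differ in speed, one must also decide how much work each should receive.

Reisizadeh *et al.* [3] answered this question asymptotically, under shifted exponential and Weibull models, for workers that report once. Their scheme is called *heterogeneous coded matrix multiplication* (HCMM). Wang *et al.* [1] introduced BPCC, in which workers report in batches. Their main theorem [1, Theorem 3] says that the BPCC allocation asymptotically minimizes the expected completion time.

The proof in [1] is indirect. It defines an auxiliary deadline through a chance-constrained problem and locates this deadline with McDiarmid's inequalities. The lower bound then requires a further deadline attached to the unknown optimal allocation, a Taylor expansion, and another concentration estimate. The upper bound conditions on three events and estimates the finishing time of the slowest worker.

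In this paper, we prove the theorem without any of these steps. The assumptions are those of [1]: loads are real, waiting times are shifted exponential and independent between workers, the parameters are bounded away from zero and infinity, and $r=\Theta(N)$. Our contributions are the following.

1. *One inequality for both bounds.* Under any allocation, the expected number of received rows is at most linear in time. Under BPCC, the expected number of missing rows decays exponentially after the design deadline. The same form of Chebyshev's inequality turns each fact into an integrable tail bound on the completion time.

2. *No information about the optimal allocation.* The argument in [1] takes the optimal loads to be $\Theta(1)$, and uses a formula for the expected return that holds only if every worker can finish its whole load by the time considered. Our lower bound applies directly to every allocation, so neither property is needed.

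3. *An explicit error bound.* The proof gives an inequality for every finite $N$. Under the assumptions above, it bounds the optimality gap by $\mathcal O(N^{-1/2})$, however the numbers of batches are chosen.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 states the results, and Section 5 concludes. The proofs of the numbered statements are in the Appendix. They use no result from [1] or [3].

## 2 Related Work

Lee *et al.* [2] analyzed coded matrix multiplication with identical workers. For heterogeneous workers, Reisizadeh *et al.* [3] proposed maximizing the expected number of results received by a deadline, and used concentration to pass from this expectation to the completion time. Wang *et al.* [1] extended both the allocation and its analysis to batches. These are the closest works to ours. The model, the allocation and the asymptotic theorem below are from [1], and the idea of comparing the completion time with the deadline at which the expected return equals $r$ is from [3]. We know of no proof of the batched theorem other than the one in [1].

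Kim *et al.* [4] developed an alternative to the analysis in [3] using the asymptotics of order statistics. It concerns workers that report once and form groups of $\Theta(N)$ identical, equally loaded machines, so it does not cover the present setting. Sun *et al.* [5] used Markov's inequality to replace an allocation problem with communication delays by a convex approximation. They also observed that a worker reporting once gains nothing from a load it cannot finish by the deadline. With batches, such a worker can still return part of its load, and Lemma 1 handles this case. Saha *et al.* [6] optimized the batch size in a different model with identical workers.

One step of Lemma 1 compares averages over two consecutive grids by interpolating between their points. This is a classical technique for Riemann sums; see Bennett and Jameson [7] and the survey of Bouthat [8]. It is applied to the points $k/n$ in [1, Lemma 8]. We apply it to the points $n/k$, and claim no novelty for the technique.

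## 3 System Models

### 3.1 Computing System

A master node and $N$ workers compute $\boldsymbol A\boldsymbol x$, where $\boldsymbol A$ has $r$ rows. The matrix is encoded so that the inner products of $\boldsymbol x$ with any $r$ coded rows determine the answer. Write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$.

Worker $i\in[N]$ holds $\ell_i$ coded rows and returns its results in $p_i$ batches of size $b_i=\ell_i/p_i$. The positive integers $\boldsymbol p=(p_1,\dots,p_N)$ are given.

### 3.2 Problem Formulation

Worker $i$ has a straggling parameter $\mu_i>0$ and a shift parameter $\alpha_i>0$. Define

$$F_i(x)=1-e^{-\mu_i(x-\alpha_i)},\qquad x\ge 0 .$$

This function is strictly increasing and strictly concave, and it is negative for $x<\alpha_i$. If $\ell_i>0$, the batches of worker $i$ arrive at times $T_{1,i}\le\dots\le T_{p_i,i}$, which have the shifted exponential distributions

$$\Pr[T_{k,i}\le t]=F_i\!\left(\frac{t}{kb_i}\right)^{+}. \tag{1}$$

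As in [1], $T_{k,i}$ and $T_{k',j}$ are independent whenever $i\ne j$. Nothing more is assumed about their joint distribution. The numbers of rows received by time $t$, from worker $i$ and in total, are

$$S_i(t)=b_i\sum_{k=1}^{p_i}\mathbf 1\{T_{k,i}\le t\},\qquad S(t)=\sum_{i=1}^N S_i(t),$$

with $S_i(t)=0$ if $\ell_i=0$. For each $t$, the variables $S_1(t),\dots,S_N(t)$ are pairwise uncorrelated.

The completion time $T$ is the first time at which $S(t)\ge r$, or $\infty$ if there is none. Thus $T\le t$ if and only if $S(t)\ge r$. The theorem of [1] concerns the problem

$$\mathcal P'_{\rm main}:\qquad \text{minimize } \mathbb E[T]\quad\text{subject to } \ell_i\ge0,\ i\in[N].$$

We denote its infimum by $\mathbb E[T_{\rm OPT}]$. As in the analysis of [1], loads are real numbers, and rounding is not considered.

## 4 Main Results

We first recall the BPCC allocation and interpret it geometrically. We then state its optimality, and finally record a consequence for the numbers of batches.

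### 4.1 Notations for Asymptotic Analysis

Let $a_i=\mu_i\alpha_i$. The subscripts $\min$ and $\max$ denote extrema over $i\in[N]$.

The *asymptotic regime* means that $N\to\infty$, that $r=\Theta(N)$, and that all $\mu_i$ and $\alpha_i$ lie in a fixed compact subinterval of $(0,\infty)$. The last condition spells out the assumption of constant parameters in [1] and [3]. The integers $p_i$ are unrestricted and may depend on $N$. Constants in $\mathcal O(\cdot)$ never depend on $\boldsymbol p$.

### 4.2 The BPCC Load Allocation

For each positive integer $n$, define the increasing concave function

$$G_{i,n}(x)=\frac1n\sum_{k=1}^{n}F_i\!\left(\frac{nx}{k}\right).$$

BPCC [1] takes $\lambda_i$ to be the positive solution of

$$\sum_{k=1}^{p_i}\left(\frac1{p_i}+\frac{\mu_i\lambda_i}{k}\right)e^{-\mu_i(\lambda_ip_i/k-\alpha_i)}=1, \tag{2}$$

and sets

$$\beta_i=\frac{G_{i,p_i}(\lambda_i)}{\lambda_i},\qquad \beta=\sum_{i=1}^N\beta_i,\qquad \tau^*=\frac r\beta,\qquad \ell_i^*=\frac{\tau^*}{\lambda_i}. \tag{3}$$

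We write $T_{\rm BPCC}$ for the completion time under the loads $\ell_i^*$.

With $G=G_{i,p_i}$, Eq. (2) says that $xG'(x)-G(x)$ vanishes at $x=\lambda_i$. This expression has derivative $xG''(x)<0$ for $x>0$, equals $e^{a_i}-1>0$ at zero, and tends to $-1$ at infinity. Hence $\lambda_i$ exists and is unique. The equation also says that the tangent to $G$ at $\lambda_i$ passes through the origin, with slope $\beta_i=G'(\lambda_i)>0$. A concave function lies below its tangents, so

$$G_{i,p_i}(x)\le\beta_i x\quad\text{for all }x>0,\quad\text{with equality at }x=\lambda_i. \tag{4}$$

The following lemma contains everything we need about a single worker.

**Lemma 1.** *Under the model of Section 3, the following hold for each $i\in[N]$.*

*(a) For every load $\ell_i\ge0$ and every $t>0$, we have $\mathbb E[S_i(t)]\le\beta_it$.*

*(b) Equality holds in (a) when $\ell_i=t/\lambda_i$. Moreover, $\lambda_i\ge\alpha_i$.*

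*(c) We have $\displaystyle \frac{\beta_i}{\mu_i}\ge1-\beta_i\lambda_i\ge\frac1{2(1+a_i)}$.*

### 4.3 Optimality Analysis

We use Chebyshev's inequality in the following form.

**Lemma 2.** *Let $Z$ be a finite sum of pairwise uncorrelated random variables, each lying in $[0,M]$ almost surely. If $z,s>0$ and $\mathbb E[Z]\le ze^{-s}$, then*

$$\Pr[Z\ge z]\le\frac{M}{zs^2}.$$

Applying Lemma 2 to the received rows before $\tau^*$, and to the missing rows after $\tau^*$, gives the main theorem.

**Theorem 3.** *Consider $\mathcal P'_{\rm main}$ under the model of Section 3, and let*

$$\varepsilon=\frac1{\sqrt{\alpha_{\min}\,\beta}},\qquad \kappa=\frac{\sqrt{2(1+a_{\max})}}{a_{\min}}.$$

*For all $N$, $r$ and $\boldsymbol p$,*

$$(1-2\varepsilon)\,\tau^*\le\mathbb E[T_{\rm OPT}]\le\mathbb E[T_{\rm BPCC}]\le(1+2\kappa\varepsilon)\,\tau^*. \tag{5}$$

*In the asymptotic regime of Section 4.1, both expectations equal $\tau^*+\mathcal O(N^{-1/2})$, so their difference tends to zero. In particular,*

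$$\lim_{N\to\infty}\mathbb E[T_{\rm BPCC}]=\lim_{N\to\infty}\mathbb E[T_{\rm OPT}]=\lim_{N\to\infty}\tau^* \tag{6}$$

*whenever one of these limits exists.*

Eq. (6) is the content of Theorems 3 and 4 of [1], where the existence of the limits is implicit. The hypotheses do not force it, because $r/N$ may oscillate. The $\mathcal O(N^{-1/2})$ estimate holds whether or not the limits exist.

### 4.4 Impact of Parameter $\boldsymbol p$ and Comparison with HCMM

Following [1], we identify HCMM with the allocation (3) for $p_1=\dots=p_N=1$. Theorems 5 and 7 of [1] then follow from the same argument.

**Corollary 3.1.** *Under the model of Section 3, increasing any $p_i$ strictly decreases $\tau^*$. In the asymptotic regime,*

$$\mathbb E[T_{\rm BPCC}]\le\mathbb E[T_{\rm HCMM}]+\mathcal O(N^{-1/2}).$$

The proof of monotonicity in [1] treats $e^{-c/x}$, with $c>0$, as concave, although it is convex on $(0,c/2)$. Our proof uses the concavity of $F_i$ instead.

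## 5 Conclusion

We reproved the asymptotic optimality of BPCC for real-valued loads in the shifted exponential model of [1]. A tangent line bounds the expected return of each worker, and one second-moment inequality controls the completion time on both sides of $\tau^*$. For $r=\Theta(N)$ and parameters bounded away from zero and infinity, the resulting gap is $\mathcal O(N^{-1/2})$, uniformly in the numbers of batches. We have not tried to determine the exact order of this gap.

## Appendix

### Proof of Lemma 1

We omit the index $i$, except in $S_i$ and $\beta_i$. We first show that

$$G_{n+1}(x)>G_n(x)\qquad(n\ge1,\ x>0). \tag{7}$$

Put $v_k=F(nx/k)$ for $k\in[n]$, and $v_0=v_{n+1}=0$. For each $k\in[n+1]$,

$$F\!\left(\frac{(n+1)x}{k}\right)\ge\frac{k-1}{n}\,v_{k-1}+\frac{n+1-k}{n}\,v_k .$$

For $k=1$ this holds strictly because $F$ is strictly increasing, and for $k=n+1$ it is an equality. For the remaining $k$ it follows from the concavity of $F$, since

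$$\frac{(n+1)x}{k}=\frac{k-1}{n}\cdot\frac{nx}{k-1}+\frac{n+1-k}{n}\cdot\frac{nx}{k}.$$

When we sum over $k$, each of $v_1,\dots,v_n$ receives total weight $(n+1)/n$. Dividing by $n+1$ gives (7).

(a) We may assume $\ell>0$. Let $n$ be the number of $k\in[p]$ with $kb\alpha\le t$. By (1), the other batches contribute nothing to $\mathbb E[S_i(t)]$. If $n=0$, the expectation is zero. Otherwise, put $x=t/(nb)$. Then (7) and (4) give

$$\mathbb E[S_i(t)]=b\sum_{k=1}^nF\!\left(\frac t{kb}\right)=nb\,G_n(x)\le nb\,G_p(x)\le nb\,\beta_ix=\beta_it .$$

(b) For $\ell=t/\lambda$, the definition of $\beta_i$ and part (a) give

$$\beta_it=\ell\,G_p(\lambda)=b\sum_{k=1}^pF\!\left(\frac{\lambda p}{k}\right)\le b\sum_{k=1}^pF\!\left(\frac{\lambda p}{k}\right)^{+}=\mathbb E[S_i(t)]\le\beta_it .$$

Equality therefore holds throughout, so no term $F(\lambda p/k)$ is negative. Taking $k=p$ yields $\lambda\ge\alpha$.

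(c) Let $y_k=\mu(\lambda p/k-\alpha)$ and $\rho=\frac1p\sum_{k=1}^pe^{-y_k}$. By (3), $\rho=1-\beta_i\lambda$. Since $ye^{-y}\le1/e<1/2$ for all $y$, Eq. (2) gives

$$1=\frac1p\sum_{k=1}^p(1+a+y_k)e^{-y_k}\le(1+a)\rho+\frac12 .$$

Hence $\rho\ge1/(2(1+a))$. Finally, $\beta_i=G_p'(\lambda)=\mu\sum_{k=1}^pe^{-y_k}/k\ge\mu\rho$. ∎

### Proof of Lemma 2

Write $Z=\sum_iZ_i$. Since the summands are uncorrelated and lie in $[0,M]$,

$$\operatorname{Var}(Z)\le\sum_i\mathbb E[Z_i^2]\le M\,\mathbb E[Z]\le Mze^{-s}.$$

Also $z-\mathbb E[Z]\ge z(1-e^{-s})>0$. By Chebyshev's inequality,

$$\Pr[Z\ge z]\le\frac{Me^{-s}}{z(1-e^{-s})^2}=\frac{M}{z\,(2\sinh(s/2))^2}\le\frac M{zs^2}.\qquad ∎$$

### Proof of Theorem 3

Let $M=\tau^*/\alpha_{\min}$, so that $M/r=\varepsilon^2$. We will use the identity

$$\int_0^\infty\min\{1,c^2/u^2\}\,du=2c\qquad(c>0). \tag{8}$$

The middle inequality of (5) holds by the definition of $\mathbb E[T_{\rm OPT}]$.

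**Step 1: The lower bound, by counting received rows.**

Fix any allocation. Let $0<u<1$ and $t=(1-u)\tau^*$. By (1), almost surely $T_{k,i}\ge kb_i\alpha_i$ for all $k$ and $i$. Thus receiving $kb_i$ rows from worker $i$ by time $t$ requires $kb_i\le t/\alpha_i$, and so $S_i(t)\le M$, however large the load is. By Lemma 1(a),

$$\mathbb E[S(t)]\le\beta t=(1-u)r\le re^{-u}.$$

Lemma 2, with $z=r$ and $s=u$, gives $\Pr[T\le t]=\Pr[S(t)\ge r]\le\varepsilon^2/u^2$. By (8),

$$\mathbb E\big[(1-T/\tau^*)^+\big]=\int_0^1\Pr[T\le(1-u)\tau^*]\,du\le2\varepsilon .$$

Hence $\mathbb E[T]\ge(1-2\varepsilon)\tau^*$ for every allocation.

**Step 2: The upper bound, by counting missing rows.**

Now use the loads $\ell_i^*$. Let $q=\sum_i\ell_i^*$ be the total load and $d=q-r$ the redundancy. By (3) and Lemma 1(c),

$$d=\sum_{i=1}^N\ell_i^*(1-\beta_i\lambda_i)\ge\frac{q}{2(1+a_{\max})}>0 .$$

In particular $q>r$, and so $d\ge r/(2(1+a_{\max}))$.

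The number of rows missing at time $t$ is

$$Z(t)=\sum_{i=1}^N\big(\ell_i^*-S_i(t)\big)=\sum_{i=1}^N\sum_{k=1}^{p_i}b_i\mathbf 1\{T_{k,i}>t\}.$$

Lemma 1(b) gives $\mathbb E[Z(\tau^*)]=q-\beta\tau^*=d$ and

$$kb_i\le\ell_i^*\le\tau^*/\alpha_i\le M\qquad(k\in[p_i]). \tag{9}$$

So the uncorrelated summands $\ell_i^*-S_i(t)$ lie in $[0,M]$.

Let $u>0$ and $t=(1+u)\tau^*$. By (9), every shift $kb_i\alpha_i$ is at most $\tau^*$, and $\mu_i\tau^*/(kb_i)\ge a_{\min}$. Therefore (1) gives

$$\Pr[T_{k,i}>t]=e^{-u\mu_i\tau^*/(kb_i)}\Pr[T_{k,i}>\tau^*]\le e^{-a_{\min}u}\Pr[T_{k,i}>\tau^*].$$

Multiplying by $b_i$ and summing, we obtain $\mathbb E[Z(t)]\le de^{-a_{\min}u}$. Since $T_{\rm BPCC}>t$ means $Z(t)>d$, Lemma 2 with $z=d$ and $s=a_{\min}u$ yields

$$\Pr[T_{\rm BPCC}>(1+u)\tau^*]\le\frac{M}{d\,a_{\min}^2u^2}\le\frac{\kappa^2\varepsilon^2}{u^2}.$$

Integrating over $u>0$ with (8) gives $\mathbb E[(T_{\rm BPCC}/\tau^*-1)^+]\le2\kappa\varepsilon$. This completes the proof of (5).

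Finally, in the asymptotic regime, Lemma 1(c) bounds every $\beta_i$ below by a positive constant that does not depend on $i$, $N$ or $\boldsymbol p$. Hence $\varepsilon=\mathcal O(N^{-1/2})$ and $\tau^*=r/\beta=\mathcal O(1)$. Since also $\kappa=\mathcal O(1)$, the remaining assertions follow from (5). ∎

### Proof of Corollary 3.1

By (4), $\beta_i=\max_{x>0}G_{i,p_i}(x)/x$. By (7), this maximum strictly increases with $p_i$, so $\tau^*=r/\beta$ strictly decreases. In particular $\tau^*\le\tau_H^*$, where $\tau_H^*$ is its value for $p_1=\dots=p_N=1$. Applying Theorem 3 to both schemes gives

$$\mathbb E[T_{\rm BPCC}]-\mathbb E[T_{\rm HCMM}]=\tau^*-\tau_H^*+\mathcal O(N^{-1/2})\le\mathcal O(N^{-1/2}).\qquad ∎$$
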